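# CHARACTERIZATION OF LOWER SEMICONTINUOUS FUNCTIONS WITH LOCALLY DISSIPATIVE SUBDIFFERENTIAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\bar v$ be a Fréchet subgradient at $\bar x$ of a lower semicontinuous function $f$ on a Hilbert space. We prove that the negative of the Fréchet subdifferential is monotone in an $f$-attentive neighborhood of $(\bar x,\bar v)$ if and only if $f$ has an identifiable Lipschitz graph at $\bar x$ for $\bar v$, in whose chart $f-\langle v,\cdot\rangle$ is Lipschitzian and concave for every $v$ near $\bar v$.

## 1. INTRODUCTION

By a theorem of Poliquin [17], monotonicity of the Clarke subdifferential $\partial f$ characterizes convexity among lower semicontinuous functions on $\mathbb R^n$. Correa, Jofré, and Thibault extended it to reflexive spaces [4] and then to all Banach spaces [5]. Rockafellar [18] found its local form, variational convexity, which was carried to infinite dimensions in [8]. The last remark of [4] concerns the opposite sign: it asserts that $f$ is concave when $-\partial f$ is monotone. If $f$ takes the value $+\infty$, this can hold only on its domain, because the indicator function of a closed affine subspace satisfies the hypothesis. Proposition 3.2 shows that the domain is always such a subspace.

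In this paper we ask what the opposite inequality means when it is assumed only for $(x,v,f(x))$ near $(\bar x,\bar v,f(\bar x))$, where $\bar v$ is a Fréchet subgradient at $\bar x$. In a Hilbert space the answer is that the affine subspace is replaced by a manifold (Theorem 3.7). All points carrying such subgradients lie on a Lipschitz graph, the function $f-\langle\bar v,\cdot\rangle$ grows linearly away from this graph, and its small linear perturbations are concave along it. The graph is delta-convex and need not be $C^1$. We deduce that the local inequality $|\langle v-w,x-y\rangle|\le C\|x-y\|^2$ for Fréchet subgradients is equivalent to the existence of an identifiable $C^{1,1}$ manifold on which $f$ is $C^{1,1}$ (Corollary 3.9).

Identifiable manifolds are the subject of the theory of partial smoothness [11]. In $\mathbb R^n$, Drusvyatskiy and Lewis [6] characterized when a given $C^2$ manifold, on which $f$ is $C^2$, is identifiable. Lewis, Liang, and Tian [12] obtain the manifold when the graph of the subdifferential is itself a smooth manifold whose projection has constant rank. Eberhard, Luo, and Liu [7] obtain $C^{1,1}$ manifolds at tilt-stable minimizers under further regularity assumptions. Here the manifold comes from one inequality, with no assumption of smoothness, constant rank, or prox-regularity.

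As in [4] and [1], we work at the points where a Moreau-Yosida approximation is Fréchet subdifferentiable. A monotonicity formula for the rescaled approximations, in the spirit of Weiss's formula for free boundaries [21], yields a tangent space. We then minimize in the normal directions, as in the $\mathcal U$-Lagrangian of [10]. The resulting function turns out to be both convex and concave in the normal slope, and its linear part defines the manifold.

## 2. DEFINITIONS AND PROPERTIES

Unless stated otherwise, $E$ is a real Hilbert space and $f:E\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. When $f(x)$ is finite, the Fréchet subdifferential $\partial^Ff(x)$ is the set of $v$ such that
$$f(y)\ge f(x)+\langle v,y-x\rangle-o(\|y-x\|).$$
The Clarke subdifferential $\partial f(x)$ is the set of $v$ such that $(v,-1)$ is a Clarke normal to the epigraph of $f$ at $(x,f(x))$, or equivalently $\langle v,\cdot\rangle\le f^\uparrow(x;\cdot)$; see [3, Chapter 2]. A set $G$ of pairs is *dissipative* if
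$$(x,v),(y,w)\in G\ \Rightarrow\ \langle v-w,x-y\rangle\le0 .$$

We shall use five known properties.

**2.1. Property.** The set $\partial f(x)$ is closed and convex. It contains every weak limit of a sequence $v_k\in\partial^Ff(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. On an open set where $f$ is locally Lipschitzian, $\partial^Ff$ is densely nonempty and $\partial f(x)$ is the closed convex hull of these limits.

**2.2. Property.** If $\varphi$ is locally Lipschitzian, the derivative of $t\mapsto\varphi(x+td)$, wherever it exists, equals $\langle v,d\rangle$ for some $v\in\partial\varphi(x+td)$.

**2.3. Property.** Let $\varphi$ be continuous and concave on an open convex set. Then $\partial\varphi(x)$ is the nonempty set of supergradients at $x$. If $v\in\partial^F\varphi(x)$, then $v$ is the Fréchet gradient at $x$, and the supergradients at $y$ tend to $v$ in norm as $y\to x$. If $\varphi+\frac c2\|\cdot\|^2$ is convex, then $\nabla\varphi$ exists and is $c$-Lipschitzian.

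**2.4. Property.** If $f$ is bounded from below and $(x_k)$ is a minimizing sequence, there are a minimizing sequence $(y_k)$ and $p_k\in\partial^Ff(y_k)$ such that $\|y_k-x_k\|\to0$ and $p_k\to0$.

**2.5. Property.** Let $\varphi=\inf_i(a_i-\langle b_i,\cdot\rangle)$ and $-b\in\partial^F\varphi(x)$. If $a_{i_k}-\langle b_{i_k},x\rangle\to\varphi(x)$, then $b_{i_k}\to b$.

For Property 2.1 see [16, Theorem 3.57 and Corollary 2.29], and for Property 2.2 see [3]. Property 2.3 is standard convex analysis; for its last assertion see [9]. Property 2.4 is the Borwein-Preiss principle [2]. Property 2.5 is Šmulian's argument: one has $\langle b_{i_k}-b,d\rangle\le\eta_k+o(\|d\|)$ with $\eta_k\to0$.

Property 2.5 applies to $f_\lambda-\frac1{2\lambda}\|\cdot\|^2$, where
$$f_\lambda(z)=\inf_{x\in E}\Big[f(x)+\frac1{2\lambda}\|z-x\|^2\Big]$$
is the Moreau-Yosida approximation. So this infimum is attained whenever $\partial^Ff_\lambda(z)\neq\emptyset$, as in [4, proof of Lemma 3.7]. If $f_\lambda$ is locally Lipschitzian, it is attained for a dense set of $z$.

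Now fix $\bar v\in\partial^Ff(\bar x)$. For $\delta>0$, the $f$-attentive neighborhood and the corresponding localization of $\partial^Ff$ are
$$W_\delta=\{(x,v):\|x-\bar x\|<\delta,\ \|v-\bar v\|<\delta,\ f(x)<f(\bar x)+\delta\},\qquad G_\delta=W_\delta\cap\operatorname{gph}\partial^Ff .$$

**2.6. Definition** (compare [6]). A set $M$ is *identifiable* at $\bar x$ for $\bar v$ if $G_\delta\subset M\times E$ for some $\delta>0$.

**2.7. Definition.** A *Lipschitz graph through $\bar x$* is a set $M=m(O)$, where
$$m(u)=\bar x+u+\gamma(u).$$
Here $E=U\oplus V$ is an orthogonal decomposition, $O$ is an open ball of $U$ centered at $0$, and $\gamma:O\to V$ is Lipschitzian with $\gamma(0)=0$. For $\mu\in V$ put
$$\psi_\mu(u)=f(m(u))-\langle\bar v,m(u)\rangle-\langle\mu,\gamma(u)\rangle .$$
We say that $f$ *controls* $M$ if, for some $r>0$, the function $\psi_\mu$ is finite, Lipschitzian, and concave on $O$ whenever $\|\mu\|\le r$.

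Equivalently, $(f-\langle v,\cdot\rangle)\circ m$ is Lipschitzian and concave for all $v$ near $\bar v$. In the language of Veselý and Zajíček [20], $\gamma$ is then a delta-convex mapping with control function $-\psi_0/r$.

We write $P_U$ and $P_V$ for the orthogonal projections. If $v=\bar v+\xi+\mu$ with $\xi\in U$ and $\mu\in V$, and $f(m(u))$ is finite, then
$$f(m(u'))-f(m(u))-\langle v,m(u')-m(u)\rangle=\psi_\mu(u')-\psi_\mu(u)-\langle\xi,u'-u\rangle .\tag{A}$$
Since $m$ is Lipschitzian, $v\in\partial^Ff(m(u))$ therefore implies $\xi\in\partial^F\psi_\mu(u)$.

## 3. THE CHARACTERIZATION

We first settle the global case. It rests on the following consequence of Zagrodny's theorem [22] (see also [19]).

**3.1. Mean value theorem.** *Let $f$ be lower semicontinuous on a Banach space, with $f(a)<f(b)\le+\infty$. Then $\langle x^*,b-a\rangle>0$ for some $(x,x^*)\in\operatorname{gph}\partial f$.*

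We also use a consequence of Ekeland's principle (see [15]): every $x\in\operatorname{dom}f$ is a limit of points $x_k\in\operatorname{dom}\partial f$ with $f(x_k)\to f(x)$.

**3.2. Proposition.** *Let $f$ be proper and lower semicontinuous on a Banach space. Then $-\partial f$ is monotone if and only if $\operatorname{dom}f$ is a closed affine subspace on which $f$ is continuous and concave.*

*Proof.* Suppose $-\partial f$ is monotone. We claim that for $y^*\in\partial f(y)$, $x\in\operatorname{dom}f$, and $t\ge1$,
$$f(y+t(x-y))\le f(x)+(t-1)\langle y^*,x-y\rangle .\tag{B}$$
We may assume $y=0$ and $y^*=0$. Put $\Phi(s,z)=f(e^sz)$. Clarke normal cones are preserved by $C^1$ changes of variables, so the elements of $\partial\Phi(s,z)$ have the form $(\langle x^*,e^sz\rangle,e^sx^*)$ with $x^*\in\partial f(e^sz)$. Their first component is nonpositive. By Theorem 3.1, $\Phi$ is nonincreasing in $s$, which is (B).

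Let $A$ be the closure of $\operatorname{dom}f$. By (B), $y+t(x-y)\in A$ for all $x,y\in A$ and $t\ge1$. In particular $2y-x\in A$, and dilating $y$ about this point covers the ray from $y$ through $x$. Hence $A$ is affine.

Let $y^*\in\partial f(y)$, $p^*\in\partial f(p)$, and $0<\tau<1$. Two applications of (B) give
$$f(2y-p)-(1-\tau)\langle y^*,y-p\rangle\le f(y+\tau(y-p))\le f(y)+\tau\langle p^*,y-p\rangle .$$
Let $\tau\to0$. The points $2y-p$ are dense in $A$, so $f\le f(y)+\langle y^*,\cdot-y\rangle$ on $A$. Thus $\operatorname{dom}f=A$. The infimum $h$ of these affine majorants is finite, concave, and upper semicontinuous on $A$, hence continuous there. It equals $f$ on $\operatorname{dom}\partial f$, and therefore on $A$.

Conversely, suppose $f$ has the stated form. If $x^*\in\partial f(x)$ and $y\in\operatorname{dom}f$, concavity and continuity give $\langle x^*,x-y\rangle\le f^\uparrow(x;x-y)\le f(x)-f(y)$. Adding two such inequalities completes the proof. $\square$

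This proof follows $f$ along rays, which may at once leave the region where a local hypothesis gives information. In the local case we follow the Moreau-Yosida approximations instead.

In Lemmas 3.3–3.6 we fix $L=10^4$ and make the following normalizing assumption.

**(N)** *$f(0)=0$, $f(x)\ge-\|x\|^2/L^2$ for all $x\in E$, and the set*
$$G=\{(x,v)\in\operatorname{gph}\partial^Ff:\ \|x\|<L^2,\ \|v\|<L^2,\ f(x)<L^2\}$$
*is dissipative.*

Note that $(0,0)\in G$. For $0<s<2$ and $\|z\|<L$ put
$$e(s,z)=\frac{f_s(sz)}s=\inf_{y\in E}\Big[\frac{f(sy)}s+\frac12\|z-y\|^2\Big],$$
and let $S(s,z)$ be the set of minimizers $y$. Taking $y=0$ gives $e(s,z)\le\|z\|^2/2$.

**3.3. Lemma.** *Assume* (N).

(i) *If $y\in S(s,z)$, then $\|y\|\le3\|z\|$, $(sy,z-y)\in G$, and $\langle z-y,y\rangle\le0$.*

(ii) *The function $e$ is locally Lipschitzian, $e(s,\cdot)$ is Lipschitzian uniformly in $s$, and $e(s,0)=0$. For each $s$, $S(s,\cdot)$ is densely nonempty.*

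(iii) *If $(\sigma,\zeta)\in\partial^Fe(s,z)$, there is $y\in S(s,z)$ such that*
$$\sigma\le\frac{9\|z\|^2}{L^2}+\frac{\langle z-y,y\rangle}s .$$

*Proof.* If the bracket defining $e$ is at most $\|z\|^2/2$, then $(\frac12-sL^{-2})\|y\|^2\le\langle z,y\rangle$. Hence $\|y\|\le3\|z\|$, and also $f(sy)\le s\|z\|^2/2<L^2$. The infimum may be restricted to such $y$. This gives (ii), the density being a consequence of Properties 2.1 and 2.5.

A minimizer satisfies $z-y\in\partial^Ff(sy)$, so the preceding bounds give $(sy,z-y)\in G$. Comparison with $(0,0)$ completes (i).

In (iii), a minimizer $y$ exists by Property 2.5. Put $x=sy$. Then $e(t,z)\le f(x)/t+\frac12\|z-x/t\|^2$, with equality at $t=s$. Thus $\sigma$ is the derivative of the right side at $s$:
$$\sigma=-\frac{f(sy)}{s^2}+\frac{\langle z-y,y\rangle}s .$$
The first term is at most $\|y\|^2/L^2\le9\|z\|^2/L^2$. $\square$

The next lemma produces the tangent space. Its proof uses only weak compactness.

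**3.4. Lemma.** *Assume* (N). *There is an orthogonal decomposition $E=U\oplus V$ such that*

(i) *$L\|P_Vx\|\le\|v\|\,\|x\|$ for all $(x,v)\in G$;*

(ii) *$e(1,u)\le9/L^2$ for all $u\in U$ with $\|u\|\le1$.*

*Proof.* (1) By Lemma 3.3 and Properties 2.1 and 2.2, the function
$$s\mapsto e(s,z)-9s\|z\|^2/L^2$$
is nonincreasing. It is bounded from above, so $q(z)=\lim_{s\to0}e(s,z)$ exists and is finite. Moreover,
$$q(0)=0,\qquad e(1,z)\le q(z)+9\|z\|^2/L^2 .\tag{C}$$

(2) Fix $z$ with $\|z\|<L$. We claim that there are $s_k\to0$, $z_k\to z$, and $y_k\in S(s_k,z_k)$ such that
$$\langle z_k-y_k,y_k\rangle\to0 .$$
Otherwise, for some $\eta>0$, we have $\langle z'-y,y\rangle\le-\eta$ whenever $s<\eta$, $\|z'-z\|<\eta$, and $y\in S(s,z')$. As in (1), we obtain $\frac d{ds}e(s,z)\le9-\eta/s$ for almost all small $s$. This forces $e(s,z)\to+\infty$ as $s\to0$, a contradiction.

Passing to a subsequence, we assume that $y_k$ converges weakly to a vector $d$.

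(3) Consider the convex set
$$K=\{n\in E:\ \langle v,x\rangle\le\langle n,x\rangle\text{ for all }(x,v)\in G\},$$
which contains $0$. We have
$$z-d\in K,\qquad\langle n,d\rangle\ge0\quad\text{for all }n\in K.\tag{D}$$
The first assertion is the limit of $\langle z_k-y_k-v,\,s_ky_k-x\rangle\le0$, since $s_ky_k\to0$ in norm. For the second, the definition of $K$ applied to $(s_ky_k,z_k-y_k)$ gives $\langle z_k-y_k,y_k\rangle\le\langle n,y_k\rangle$, and we use (2).

Using $y_k$ as a competitor for $e(s_k,z')$ and passing to the limit, we also get
$$q(z')\le q(z)+\langle z-d,z'-z\rangle+\tfrac12\|z'-z\|^2\qquad(\|z'\|<L).\tag{E}$$

(4) Let $n\in K$ with $\|n\|<L$, and apply (D) to $z=-n$. Then
$$\|d\|^2=-\langle n,d\rangle-\langle z-d,d\rangle\le0 .$$
So $d=0$ and $-n\in K$. Thus $K$ is symmetric near $0$.

Put $U=K^\perp$ and $V=U^\perp$. For every $z$, (D) now says that $d\in U$ and $z-d\in K\subset V$. Hence $d=P_Uz$.

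It follows that $K$ contains every $n\in V$ with $\|n\|<L$. Therefore $\langle v,x\rangle\le-L\|P_Vx\|$ on $G$, which gives (i). For $z,z'\in U$, (E) yields $|q(z')-q(z)|\le\frac12\|z'-z\|^2$. So $q$ is constant on $\{z\in U:\|z\|<L\}$, and (ii) follows from (C). $\square$

We keep this decomposition in the next two lemmas.

**3.5. Lemma.** *Assume* (N).

(i) *If $\|x\|\le1$, then $f(x)\ge\|P_Vx\|-\frac1{100}$.*

(ii) *If $(x,v)\in G$, $\|x\|\le\frac14$, and $\|v\|\le2$, then $\|P_Uv\|\le\frac34$.*

*Proof.* (i) Let $\|z\|\le2$ and $y\in S(1,z)$. Then $\|y\|\le6$ and $\|z-y\|\le8$, so $\|P_Vy\|\le48/L$ by Lemma 3.4(i). Hence
$$e(1,z)\ge-\frac{36}{L^2}+\frac12\|P_Vz-P_Vy\|^2\ge\frac12\|P_Vz\|^2-\frac1{100}.$$
By density, the resulting bound on $e(1,z)$ holds whenever $\|z\|\le2$. For $n\in V$ with $\|n\|\le1$ we obtain
$$f(x)\ge e(1,x+n)-\tfrac12\|n\|^2\ge\langle n,x\rangle-\tfrac1{100}.$$
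Take the supremum over $n$.

(ii) Let $u\in U$ with $\|u\|\le1$. By Lemmas 3.3(ii) and 3.4(ii), there are $z$ and $y\in S(1,z)$ such that $\|z\|\le1$, $\|z-u\|\le1/L$, and $e(1,z)\le15/L^2$. The vector $w=z-y$ satisfies $\frac12\|w\|^2=e(1,z)-f(y)\le24/L^2$. So $\|w\|\le7/L$ and $\|y-u\|\le8/L$. Since $(y,w)\in G$,
$$-\langle v,u\rangle\le\langle w,x-y\rangle-\langle v,x\rangle+\langle v,y-u\rangle\le\frac{14}L+\frac12+\frac{16}L<\frac34 .$$
Take the supremum over $u$. $\square$

We can now construct the manifold.

**3.6. Lemma.** *Assume* (N), *and let $\Omega=\{u\in U:\|u\|<\frac1{20}\}$ and $B=\{\mu\in V:\|\mu\|<\frac12\}$. There is a Lipschitzian map $\beta:\Omega\to V$ such that, with $\phi(u)=f(u+\beta(u))$:*

(i) *$\phi-\langle\mu,\beta\rangle$ is concave and $1$-Lipschitzian on $\Omega$ for every $\mu\in B$;*

(ii) *$f(u+\nu)\ge\phi(u)+\frac12\|\nu-\beta(u)\|$ whenever $u\in\Omega$, $\nu\in V$, and $\|u+\nu\|\le1$;*

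(iii) *if $(x,v)\in G$, $P_Ux\in\Omega$, and $P_Vv\in B$, then $P_Vx=\beta(P_Ux)$.*

*Proof.* For $(u,\mu)\in\Omega\times B$ define
$$\Psi(u,\mu)=\inf_{\|x\|\le1}\big[f(x)-\langle\mu,x\rangle+\|P_Ux-u\|\big].$$
This function is finite, $1$-Lipschitzian in each variable, and concave in $\mu$. Also $\Psi(u,\mu)\le\|u\|$. If the bracket is at most $\|u\|+\frac1{100}$, Lemma 3.5(i) gives
$$\tfrac12\|P_Vx\|+\|P_Ux-u\|\le\|u\|+\tfrac2{100}.$$
Such an $x$ satisfies $\|x\|\le3\|u\|+\frac4{100}<\frac14$ and $f(x)<1$. These bounds hold eventually along every minimizing sequence.

(1) *Every minimizing sequence $(x_k)$ satisfies $P_Ux_k\to u$.* If not, we may assume that $\|P_Ux_k-u\|$ is bounded away from $0$. Apply Property 2.4 to the bracket, extended by $+\infty$ outside the unit ball. For large $k$, the term $\|P_Ux-u\|$ is smooth near $y_k$, and its gradient at $y_k$ is a unit vector $d_k\in U$. Hence
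$$v_k=p_k+\mu-d_k\in\partial^Ff(y_k).$$
Eventually $(y_k,v_k)\in G$, $\|y_k\|<\frac14$, and $\|v_k\|\le2$, while $\|P_Uv_k\|\to1$. This contradicts Lemma 3.5(ii).

(2) Suppose that $-\nu\in\partial^F\Psi(u,\cdot)(\mu)$. By (1) and Property 2.5, minimizing sequences converge to $u+\nu$. This point is therefore a minimizer:
$$f(u+\nu)=\Psi(u,\mu)+\langle\mu,\nu\rangle .\tag{F}$$
On the other hand, the definition of $\Psi$ gives
$$f(x)\ge\Psi(P_Ux,\mu)+\langle\mu,x\rangle\qquad(\|x\|\le1,\ P_Ux\in\Omega).\tag{G}$$
Together, (F) and (G) show that
$$(\xi,-\nu)\in\partial^F\Psi(u,\mu)\ \Rightarrow\ (u+\nu,\xi+\mu)\in G.\tag{H}$$

(3) By (H), any $(\xi,-\nu)\in\partial^F\Psi(u,\mu)$ and $(\xi',-\nu')\in\partial^F\Psi(u',\mu')$ satisfy
$$\langle\xi-\xi',u-u'\rangle+\langle\mu-\mu',\nu-\nu'\rangle\le0 .$$
Applying Property 2.1 to one subgradient and then to the other, we see that the same inequality holds for $\partial\Psi$. By Property 2.2, the case $\mu=\mu'$ shows that $\Psi(\cdot,\mu)$ is concave, and the case $u=u'$ shows that $\Psi(u,\cdot)$ is convex.

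But $\Psi(u,\cdot)$ is also concave. It is therefore affine:
$$\Psi(u,\mu)=\phi(u)-\langle\mu,\beta(u)\rangle$$
for some $\phi(u)\in\mathbb R$ and $\beta(u)\in V$. The functions $\Psi(\cdot,\mu)$ are all $1$-Lipschitzian, so $\beta$ is Lipschitzian. By (F), $\phi(u)=f(u+\beta(u))$, and (i) is proved. Taking the supremum over $\mu\in B$ in (G) gives (ii).

(4) Let $(x,v)$ be as in (iii), and let $\mu\in B$. Choose $(u_k,\mu_k)\to(P_Ux,\mu)$ at which $\partial^F\Psi$ is nonempty. By (H), $(u_k+\beta(u_k),\xi_k+\mu_k)\in G$ for some $\xi_k\in U$ with $\|\xi_k\|\le1$. Comparing with $(x,v)$ and passing to the limit, we get
$$\langle P_Vv-\mu,\ P_Vx-\beta(P_Ux)\rangle\le0 .$$
Since $\mu$ ranges over a neighborhood of $P_Vv$ in $V$, (iii) follows. $\square$

**3.7. Theorem.** *Let $f$ be a proper lower semicontinuous function on a Hilbert space, and let $\bar v\in\partial^Ff(\bar x)$. The following are equivalent.*

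(a) *$G_\delta$ is dissipative for some $\delta>0$.*

(b) *Some Lipschitz graph $M$ through $\bar x$ is identifiable at $\bar x$ for $\bar v$ and is controlled by $f$.*

(c) *There are $\delta>0$ and a continuous concave function $h$ on an open convex neighborhood of $\bar x$ such that $h(x)=f(x)$ and $v\in\partial h(x)$ for all $(x,v)\in G_\delta$.*

*When these conditions hold, $M$, $r$, and $h$ can be chosen so that, for $x=\bar x+u+\nu$ near $\bar x$ with $u\in U$ and $\nu\in V$, we have $h(x)\le f(x)$ and*
$$f(x)-\langle\bar v,x\rangle\ge\psi_0(u)+r\|\nu-\gamma(u)\| .\tag{I}$$

*Proof.* (a)$\Rightarrow$(b). After a translation and the subtraction of an affine function, and with a smaller $\delta$, we may assume $\bar x=\bar v=0$ and $f(0)=0$. Replace $f$ by $+\infty$ outside a small closed ball centered at $0$, and decrease $\delta$ again. Then $f$ is bounded from below and $f(x)\ge-\omega(\|x\|)\|x\|$, where $0\le\omega\le1$ and $\omega(t)\to0$ as $t\to0$.

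For $\lambda>0$, choose $z$ with $\|z\|\le\lambda^2$ such that $f_\lambda(z)$ is attained, say at $x_\lambda$. With $v_\lambda=(z-x_\lambda)/\lambda$ we have
$$f(x)\ge f(x_\lambda)+\langle v_\lambda,x-x_\lambda\rangle-\frac1{2\lambda}\|x-x_\lambda\|^2\qquad(x\in E).\tag{J}$$
The inequality $f_\lambda(z)\le\|z\|^2/(2\lambda)$ gives
$$\|x_\lambda\|\le2\lambda^2+2\lambda\,\omega(\|x_\lambda\|),\qquad-\|x_\lambda\|\le f(x_\lambda)\le\lambda^3/2 .$$
Hence $x_\lambda=o(\lambda)$, $f(x_\lambda)=o(\lambda)$, and $v_\lambda\to0$ as $\lambda\to0$.

Put $b=\delta/(2L^2)$, $a=2\lambda b/L^2$, and
$$g(x)=\frac{f(x_\lambda+ax)-f(x_\lambda)-a\langle v_\lambda,x\rangle}{ab}.$$
By (J), $g(x)\ge-\|x\|^2/L^2$. The map $T(x,v)=(x_\lambda+ax,\ v_\lambda+bv)$ carries $\operatorname{gph}\partial^Fg$ onto $\operatorname{gph}\partial^Ff$. For small $\lambda$ it carries the set $G$ associated with $g$ into $G_\delta$. Thus $g$ satisfies (N).

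Let $(x^0,v^0)=T^{-1}(0,0)=(-x_\lambda/a,-v_\lambda/b)$. Then $x^0$, $v^0$, and $g(x^0)$ tend to $0$ with $\lambda$. Fix $\lambda$ so small that also
$$\|x^0\|<\tfrac1{40},\qquad\|v^0\|<\tfrac14,\qquad g(x^0)<1,$$
and apply Lemma 3.6 to $g$. Part (iii) of that lemma applies to every pair in $T^{-1}(G_{\delta'})$ when $\delta'$ is small. In particular $x^0=u^0+\beta(u^0)$, where $u^0=P_Ux^0$, and the graph $M$ of
$$\gamma(u)=a\big[\beta(u^0+u/a)-\beta(u^0)\big],\qquad\|u\|<a/40,$$
is identifiable.

Put $r=b/4$. Up to an affine function of $u$, the function $\psi_\mu(u)$ equals
$$ab\,\big(\phi-\langle P_Vv^0+\mu/b,\ \beta\rangle\big)(u^0+u/a).$$
By Lemma 3.6(i), it is Lipschitzian and concave for $\|\mu\|\le r$. So $f$ controls $M$. Lemma 3.6(ii) and $\|v^0\|<\frac14$ give (I).

(b)$\Rightarrow$(c). For $x=\bar x+u+\nu$ with $u\in O$ and $\nu\in V$, put
$$h(x)=\langle\bar v,x\rangle+\psi_0(u)-r\|\nu-\gamma(u)\|=\langle\bar v,x\rangle+\min_{\|\mu\|\le r}\big[\psi_\mu(u)+\langle\mu,\nu\rangle\big].\tag{K}$$
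This function is continuous and concave, and it equals $f$ on $M$. Wherever (I) holds, $h\le f$.

Let $\delta\le r$ be small and $(x,v)\in G_\delta$. Then $x=m(u)$ and $v=\bar v+\xi+\mu$, with $\|\mu\|\le r$ and $\xi\in\partial^F\psi_\mu(u)$. By Property 2.3, $\xi$ is a supergradient of $\psi_\mu$ at $u$. Using this $\mu$ in (K), we get $h(y)\le h(x)+\langle v,y-x\rangle$ for every $y$ in the domain of $h$. Hence $v\in\partial h(x)$.

(c)$\Rightarrow$(a). The graph of $\partial h$ is dissipative. $\square$

The estimate (I) also produces subgradients of $f$. For $\rho>0$ put
$$\Gamma_\rho=\{(m(u),\ \bar v+\xi+\mu):\ \|u\|<\rho,\ \|\mu\|<\rho,\ \xi\in\partial\psi_\mu(u)\}.$$
Given $\delta>0$, we claim that for small $\rho<r$,
$$\Gamma_\rho\subset W_\delta\cap\operatorname{gph}\partial f,\quad\text{and the pairs of $\Gamma_\rho$ with }\xi\in\partial^F\psi_\mu(u)\text{ belong to }G_\delta .\tag{L}$$

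Indeed, (I) gives $f(x)\ge\langle\bar v,x\rangle+\psi_\mu(u)+\langle\mu,\nu\rangle$ near $\bar x$, with equality on $M$. So $\xi\in\partial^F\psi_\mu(u)$ implies $\bar v+\xi+\mu\in\partial^Ff(m(u))$. Since $f\circ m$ is continuous, Property 2.1 gives the same implication for Clarke subgradients. Finally $0\in\partial^F\psi_0(0)$, so by Property 2.3 the Lipschitz constant of $\psi_0$ on the ball of radius $\rho$ tends to $0$ with $\rho$. The same then holds for $\psi_\mu$, uniformly for $\|\mu\|<\rho$. Thus $\Gamma_\rho\subset W_\delta$ for small $\rho$.

The first corollary is the concave counterpart of variational convexity [18].

**3.8. Corollary.** *Let $f$, $\bar x$, and $\bar v$ be as in Theorem 3.7, and suppose that $W_\delta\cap\operatorname{gph}\partial f$ is dissipative. Then there are open balls $X$ and $Y$ centered at $\bar x$ and $\bar v$, and a continuous concave function $h\le f$ on $X$, such that*
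$$(X\times Y)\cap W_\delta\cap\operatorname{gph}\partial f=(X\times Y)\cap\operatorname{gph}\partial h ,$$
*and $h(x)=f(x)$ for every pair $(x,v)$ in this set.*

*Proof.* Theorem 3.7 applies. Take $h$ from (K), $\rho$ as in (L), and $X$ and $Y$ of radius at most $\rho$, with (I) valid on $X$. For $\|\mu\|<r$, the maximum over $\nu$ of $\psi_0(u)-r\|\nu-\gamma(u)\|-\langle\mu,\nu\rangle$ is $\psi_\mu(u)$, and it is attained only at $\nu=\gamma(u)$. Hence $\operatorname{gph}\partial h$ and $\Gamma_\rho$ coincide in $X\times Y$. One inclusion now follows from (L).

Conversely, let $(\bar x+u+\nu,\ \bar v+\xi+\mu)$ belong to the left side. Comparison with the pairs of $\Gamma_\rho$ having the same $u$ gives
$$\langle\mu-\mu',\nu-\gamma(u)\rangle\le0\qquad(\|\mu'\|<\rho),$$
so $\nu=\gamma(u)$. Comparison with those having the same $\mu$ gives $\langle\xi',u'-u\rangle\le\langle\xi,u'-u\rangle$ whenever $\|u'\|<\rho$ and $\xi'\in\partial\psi_\mu(u')$. By Property 2.2, $\xi$ is a supergradient of $\psi_\mu$ at $u$. The pair therefore lies in $\Gamma_\rho$. $\square$

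**3.9. Corollary.** *Let $f$, $\bar x$, and $\bar v$ be as in Theorem 3.7. The following are equivalent.*

(a) *There are $\delta,C>0$ such that $|\langle v-w,x-y\rangle|\le C\|x-y\|^2$ for all $(x,v),(y,w)\in G_\delta$.*

(b) *Some Lipschitz graph through $\bar x$, for which $\gamma$ and $f\circ m$ have Lipschitzian derivatives, is identifiable at $\bar x$ for $\bar v$.*

*Proof.* Assume (a). Subtracting $\frac C2\|\cdot-\bar x\|^2$ from $f$ does not affect (b). So, with a smaller $\delta$, we may assume that on $G_\delta$
$$-2C\|x-y\|^2\le\langle v-w,x-y\rangle\le0 .$$
Take $M$ from Theorem 3.7 and $\rho$ from (L). Put $c=2Ck^2$, where $k$ is a Lipschitz constant of $m$. For $\|\mu\|<\rho$, (L) shows that the Fréchet subdifferential of $\psi_\mu+\frac c2\|\cdot\|^2$ is monotone on the ball of radius $\rho$. This function is thus convex by Properties 2.1 and 2.2, and $\nabla\psi_\mu$ is $c$-Lipschitzian there by Property 2.3.

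Now $\langle\mu,\gamma\rangle=\psi_0-\psi_\mu$. By homogeneity, the gradient of $\langle\mu,\gamma\rangle$ is $(2c\|\mu\|/\rho)$-Lipschitzian for every $\mu\in V$. It follows that the adjoint of the bounded linear map $\mu\mapsto\nabla\langle\mu,\gamma\rangle(u)$ is the Fréchet derivative of $\gamma$ at $u$, and that it is Lipschitzian in $u$. Since $f\circ m=\psi_0+\langle\bar v,m\rangle$, (b) holds with $O$ of radius $\rho$.

Conversely, assume (b). For small $\delta$, the pairs of $G_\delta$ have the form $(m(u),\ \bar v+\nabla\psi_\mu(u)+\mu)$ with $\|\mu\|<\delta$. By (A), there is a constant $C'$ such that
$$|f(y)-f(x)-\langle v,y-x\rangle|\le C'\|y-x\|^2\qquad((x,v)\in G_\delta,\ y\in M).$$
Adding two such estimates gives (a). $\square$

**Examples.** Example (a) shows that the manifold in Theorem 3.7 need not be $C^1$. Example (b) shows that it is not enough to assume $\bar v\in\partial f(\bar x)$.

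(a) Let $\gamma:O\to V$ and $\kappa:O\to\mathbb R$ be Lipschitzian, with $\gamma(0)=0$ and $\kappa(u)=o(\|u\|)$. Suppose that $\kappa+\langle\mu,\gamma\rangle$ is convex for $\|\mu\|\le1$. Near $0$ put
$$f(u+\nu)=\|\nu-\gamma(u)\|-\kappa(u),\qquad\bar x=\bar v=0 .$$
Off the graph of $\gamma$, every Fréchet subgradient has a $V$-component of norm $1$. Also $\psi_\mu=-\kappa-\langle\mu,\gamma\rangle$. So the graph is identifiable and controlled by $f$.

In $\mathbb R^2$ we may take $\gamma=\kappa$ convex and nondifferentiable on a dense set. By (L), every identifiable set contains $(u,\gamma(u))$ for all small $u$ at which $\gamma$ is differentiable. Hence no $C^1$ curve is identifiable. Nor can $M$ be a neighborhood of $0$, since $f$ is not concave there.

(b) On $\mathbb R$, let $f(x)=0$ for $x\le0$ and $f(x)=-\sqrt x$ for $x>0$. Then $\partial f(0)=\left]-\infty,0\right]$ and $\partial^Ff(0)=\emptyset$. The graph of $\partial f$ is dissipative near $(0,0)$. Every identifiable set contains an interval $\left]-\delta,0\right[$, so an identifiable graph through $0$ is a neighborhood of $0$. But $f$ is not concave on any such neighborhood.

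**3.10. Remark.** Theorem 3.7 fails in every Banach space that is not isomorphic to a Hilbert space, even if $U\oplus V$ is allowed to be any topological direct sum. Such a space has an uncomplemented closed subspace $Z$ by [14]. The indicator function of $Z$ satisfies (a) at $(0,0)$. A graph as in (b) would coincide with $Z$ near $0$, and $V$ would then be a complement of $Z$.

**3.11. Remark.** If $f$ is prox-regular at $\bar x$ for $\bar v$, the lower bound in Corollary 3.9(a) holds automatically. In that case the upper bound alone is equivalent to (b). For linear growth away from a set already known to be identifiable, compare (I) with the results of [13].
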